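\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Et}{\tilde{\mathbb{E}}}
\newcommand{\Pt}{\tilde{\mathbb{P}}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\X}{\mathbf{X}}

\title{Sharp Bounds under Misspecified Exposure Mappings:\\ A Proof with One Coin}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"oder, Oprescu, Feuerriegel, and Kallus give closed-form sharp bounds on potential outcomes in a network whose exposure mapping may be wrong. Their proof imports a general theorem of causal sensitivity analysis and rewrites its conclusion through tail risk measures. We give a self-contained proof in two steps. One identity expresses the gap between the bound and the true mean, and \emph{one biased coin} generates a causal model in which this gap is zero. The same lines cover both bounds, every integrable outcome distribution, and discrete as well as continuous exposures. They need no optimization over weights, no tie-breaking at atoms, no lemma turning weights into causal models, and no discretization. We work with the latent-propensity model and the sharpness condition on which the original proof rests, and show by examples that the statement fails without them.
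\end{abstract}

\section{Introduction}

The outcome of a unit in a network can respond to the treatments of its neighbors. Analysts usually summarize those treatments by an \emph{exposure mapping} \citep{AS}, and a wrong summary biases the estimated effects.

\textbf{Example:} \emph{A study records whether most of a farmer's neighbors were offered a new seed. If the offer to one experienced neighbor matters most, then farmers with the same recorded exposure differ in a way that the analysis ignores.}

\citet{SOFK} address this problem by partial identification. Their main result, Theorem~4.2, expresses the sharp bounds on a conditional average potential outcome (CAPO) through a quantile and two tail moments. All of their estimators target this formula. Its proof cites Theorem~1 of \citet{FMF} for both validity and sharpness, and then passes through the conditional value at risk (CVaR) and its lower-tail analogue.

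We prove the formula from Bayes' rule. The idea is to \textbf{choose the worst-case propensity before looking at the outcome}. The ratio of the latent to the observed propensity has mean one, and in the worst case it can be taken to have only its two extreme values. These two facts determine a coin. Our contributions are:
\begin{enumerate}
\item[(1)] We give a one-page proof of validity and sharpness that invokes no result from sensitivity analysis or risk theory (Supplement~\ref{app:main}).
\item[(2)] We show that the same coin attains all intermediate values, the bounds on direct effects, and their averages (Corollary~\ref{cor:sets}).
\item[(3)] We make two hypotheses explicit that the original proof inherits from \citet{FMF}: the constraint concerns a \emph{latent} propensity, and sharpness for a discrete exposure needs $b^+\pi^g\le1$. The latter is stated in Theorem~D.1 of \citet{SOFK}. If either is dropped, the statement is false (Section~\ref{sec:examples}).
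\end{enumerate}

\section{Related work}

\textbf{Proofs through weights:} Bounds of this type were developed for the marginal sensitivity model \citep{Tan,DG,DGK}. The shortest route that we know has four stages: (i)~pass to a bounded likelihood ratio, or weight; (ii)~bound the weighted mean by a pointwise inequality; (iii)~exhibit a threshold weight, tuning its value on the atom at the quantile so that it has mean one; and (iv)~show that this weight comes from a causal model. \citet[Appendix~C.4]{PLY} give a compact recent version of (ii) and (iii). For a binary treatment, \citet[Lemma~B.1]{JRC} prove a result of type (iv).

\textbf{Proofs through distributions:} \citet{FMF} first bound the whole counterfactual distribution function, with separate formulas for discrete and continuous outcomes. They attain the bound with a continuous latent variable and an inverse distribution function, and they reach continuous treatments by discretization. \citet{MPR} derive such envelopes for arbitrary outcomes under a binary treatment and construct latent propensities that attain them. \citet{Breunig} combines a continuous latent variable with an affine perturbation of the propensities. Our construction is closest to those of \citet{FMF} and \citet{Breunig}, and can be viewed as keeping a single bit of their latent variable.

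\textbf{Borrowed ideas:} Our first step is the sign-matching argument of \citet{DGK}, written as an identity; it goes back to \citet{NP}. Splitting a distribution into a lower and an upper piece is the device of \citet{HM}. Two-valued worst-case confounders are classical \citep{Rosenbaum}, and we recall them also from work on the marginal sensitivity model \citep{ZXT}. We claim none of these ingredients.

\textbf{Research gap:} The routes above solve an auxiliary extremal problem, over weights or over distribution functions, and must also realize its solution as a causal model. Starting from the coin removes the auxiliary problem. The latent variable has no density to verify, the propensity does not depend on the outcome distribution, and the mean of the extremal model never has to be computed.

\section{Setup}

\textbf{Notation:} We write $(u)_+=\max\{u,0\}$. A formula containing $\pm$ and $\mp$ is read once with the upper and once with the lower signs.

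\subsection{Network setting}

A unit has covariates $\X$, a binary treatment $T$, a real outcome $Y$, and a scalar exposure $Z=g(T_{\mathcal N})$ computed from the treatments of its neighbors. We fix a target $(t,z,\x)$. Unless stated otherwise, everything is conditional on $\X=\x$, which we suppress.

As in \citet{SOFK}, the observed density of $(T,Z)$ factorizes as $\pi^{t'}\pi^g(z')$. Here $\pi^g$ is a mass function for discrete $Z$ and a Lebesgue density for continuous $Z$. Positivity means that $\pi^{t}\pi^g(z)>0$ and, for discrete $Z$, that $\pi^g(z)<1$. Let $F_{t',z'}$ be the cumulative distribution function (CDF) of $Y$ given $(T,Z)=(t',z')$. We assume $\E[|Y|\mid t,z]<\infty$. For continuous $Z$, we fix versions of these objects, and conditional laws at a given exposure level are computed from densities by Bayes' rule.

\subsection{Objective: bounding the CAPO}

The target is the mean of the potential outcome $Y(t,z)$. What the exposure mapping overlooks is represented by a latent variable $U$. Knowing $U$ may multiply the propensity of level $z$ by a factor between two given numbers $b^-=b^-(z,\x)\in(0,1]$ and $b^+=b^+(z,\x)\in[1,\infty)$.

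\section{Partial identification with one coin}

We state the theorem in Section~\ref{sec:bounds} and its consequences in Section~\ref{sec:properties}. Supplement~\ref{app:proofs} contains the complete proofs.

\subsection{Derivation of the bounds}\label{sec:bounds}

\begin{definition}\label{def:model}
Let $\M$ be the set of joint distributions $\Pt$ of $(T,Z)$, the potential outcomes, and an arbitrary latent variable $U$, such that
\begin{enumerate}
\item[(i)] $(T,Z)$ has density $\pi^{t'}\pi^g(z')$, and $Y=Y(T,Z)$ has the conditional CDFs $F_{t',z'}$;
\item[(ii)] given $U$ and $Y(t,z)$, the pair $(T,Z)$ has a density $\pi^{t'}\tilde\pi^g(z'\mid U)$ for which
\[
b^-\le R:=\frac{\tilde\pi^g(z\mid U)}{\pi^g(z)}\le b^+\qquad\text{almost surely.}
\]
\end{enumerate}
With $\Et$ denoting expectation under $\Pt$, the \emph{sharp bounds} are $\mu^+=\sup_{\M}\Et[Y(t,z)]$ and $\mu^-=\inf_{\M}\Et[Y(t,z)]$.
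\end{definition}

This is Definition~4.1 of \citet{SOFK} with the conditioning on $U$ written out. By Bayes' rule, $R$ is also the ratio $p(U\mid t,z)/p(U)$, which is the quantity constrained in the theorem of \citet{FMF} that they apply. The choice $U=Y(t,z)$ is allowed.

\textbf{Intuition:} The data understate the CAPO most when units with low outcomes have $R=b^+$ and units with high outcomes have $R=b^-$. If $b^-<1<b^+$, exactly one distribution on $\{b^-,b^+\}$ has mean one. Among the units observed at level $z$, this coin shows $b^\pm$ with probability
\begin{equation}\label{eq:alpha}
\alpha^\pm:=b^\pm\,\frac{1-b^\mp}{b^\pm-b^\mp}\in(0,1).
\end{equation}
We therefore give the lowest $\alpha^\pm$-fraction of the observed outcomes to the side $b^\pm$. The cut-off is
\[
Q^\pm:=\inf\{y: F_{t,z}(y)\ge\alpha^\pm\},
\]
where $\alpha^\pm:=1/2$ if $b^-=b^+=1$. These are the two cases for which the original theorem defines a cut-off. For $q\in\mathbb R$, put
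\[
B^\pm(q):=q+\frac{1}{b^\mp}\,\E[(Y-q)_+\mid t,z]-\frac{1}{b^\pm}\,\E[(q-Y)_+\mid t,z].
\]

\begin{restatable}[Sharp CAPO bounds]{theorem}{mainthm}\label{thm:main}
Let $b^-<1<b^+$ or $b^-=b^+=1$.
\begin{enumerate}
\item[(a)] Every $\Pt\in\M$ satisfies $B^-(q)\le\Et[Y(t,z)]\le B^+(q)$ for all $q\in\mathbb R$.
\item[(b)] If $Z$ is continuous, or if $Z$ is discrete and $b^+\pi^g(z)\le1$, then $\mu^\pm=B^\pm(Q^\pm)$, and both bounds are attained.
\end{enumerate}
\end{restatable}

\begin{remark}[Constraints at other exposure levels]\label{rem:levels}
One may require the same $U$ to respect limits $b^\pm(z')$ at every level $z'$. This shrinks $\M$, so (a) still holds. Part (b) holds whenever the propensity in Eq.~\eqref{eq:tilt} respects these limits. For continuous $Z$, the choice $A=\{z\}$ in the proof always does, since it leaves the other levels unchanged. The same choice works for the thresholding mapping of \citet{SOFK}, whose limits at the complementary level are $(1-\pi^g(z)b^\mp)/(1-\pi^g(z))$. For arbitrary discrete limits, (b) can fail under this extra requirement (Section~\ref{sec:examples}).
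\end{remark}

\subsection{Further properties of the bounds}\label{sec:properties}

The condition in part (b) can always be arranged by capping $b^+$. Such a cap is known from related models; see \citet{Buecker} and the references there.

\begin{restatable}[Remaining sensitivity parameters]{corollary}{capcor}\label{cor:cap}
If $Z$ is discrete and $b^-<1<1/\pi^g(z)<b^+$, the sharp bounds are those of Theorem~\ref{thm:main} with $1/\pi^g(z)$ in place of $b^+$. If $b^-=1$ or $b^+=1$, then $\mu^\pm=\E[Y\mid t,z]$.
\end{restatable}

The coin depends neither on $t$ nor on which bound is sought, so one model can serve both treatment arms.

\begin{restatable}[Direct effects and averages]{corollary}{setscor}\label{cor:sets}
Suppose that Theorem~\ref{thm:main}(b) applies to both $t=0$ and $t=1$. Every pair of CAPOs in $\prod_{t=0,1}[\mu^-(t,z,\x),\mu^+(t,z,\x)]$ is attained by one model that is admissible for both arms. Hence the identified set of the direct effect is
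\[
\bigl[\mu^-(1,z,\x)-\mu^+(0,z,\x),\ \mu^+(1,z,\x)-\mu^-(0,z,\x)\bigr].
\]
Suppose further that the hypotheses hold for all $\x$, that $b^\pm(z,\cdot)$ are measurable, and that $\E[|Y|\mid t,z,\X]/b^-(z,\X)$ is integrable for both $t$. Then averaging the endpoints over $\X$ gives the sharp bounds on the average potential outcomes and the average direct effect.
\end{restatable}

\section{Examples}\label{sec:examples}

Three exact computations explain the form of Definition~\ref{def:model} and Theorem~\ref{thm:main}.

\medskip\noindent
\emph{Question (1): Must the constraint concern a latent propensity?} $\Rightarrow$ Yes. If $\tilde\pi^g$ were just the law of $Z$ under $\Pt$, condition (i) would force the ratio to be one, and the constraint would be empty. Nor does it suffice to compare the marginal laws of the true and the working exposure. Take three neighbors with independent fair treatments. Let $g$ indicate that at least two are treated, and let the true mapping $g^*$ indicate that all three are. Let $Y(t,z)=z$, so that the observed outcome is $g^*(T_{\mathcal N})$. This is the thresholding setting of \citet{SOFK} with $c=2/3$ and $\varepsilon=1/3$. At $z=1$ it gives $b^-=1/4$ and $b^+=7/4$, and the marginal ratio $1/4$ lies within these limits. Given $Z=1$, the outcome is Bernoulli$(1/4)$. Thus $\alpha^+=7/8$, $Q^+=1$, and $B^+(Q^+)=1-\frac47\cdot\frac34=\frac47$, although the CAPO is $1$.

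\medskip\noindent
\emph{Question (2): Is $b^+\pi^g(z)\le1$ needed?} $\Rightarrow$ Yes. Let $Z$ be a fair binary variable, and let $Y$ be uniform on $(0,1)$ given $(T,Z)$. Then
\[
B^+(Q^+)=\alpha^++\frac{(1-\alpha^+)^2}{2b^-}-\frac{(\alpha^+)^2}{2b^+}.
\]
For $(b^-,b^+)=(1/2,4)$, this is $5/7$. By Corollary~\ref{cor:cap}, the sharp bound is the value for $(1/2,2)$, which is $2/3$.

\medskip\noindent
\emph{Question (3): Does sharpness survive arbitrary limits at all levels for a common $U$?} $\Rightarrow$ No. Keep the data of Question~(2), and set $b^\pm(1)=1\pm\frac12$ and $b^\pm(0)=1\pm\frac14$. The propensity ratios at the two levels sum to $2$, so the ratio at $z=1$ lies in $[3/4,5/4]$. Theorem~\ref{thm:main}(a) then bounds the CAPO by $9/16$, whereas the formula with $b^\pm(1)$ gives $5/8$.

\medskip
\textbf{Conclusion:} The sharp CAPO bounds follow from one identity and a two-valued latent variable. The quantile level in the formula is the posterior probability of one side of a coin.

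\newpage
\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\mainthm*

\begin{proof}
Write $W=Y(t,z)$.

\medskip\noindent
\textbf{Step 1: The gap.}
For $\Pt\in\M$ and measurable $f\ge0$, Bayes' rule gives
\begin{equation}\label{eq:bayes}
\E[f(Y)\mid t,z]=\frac{\Et[\pi^t\,\tilde\pi^g(z\mid U)\,f(W)]}{\pi^t\,\pi^g(z)}=\Et[R\,f(W)].
\end{equation}
Since $R\ge b^->0$, the choice $f=|\cdot|$ shows that $W$ is integrable. Apply Eq.~\eqref{eq:bayes} to the two tail moments in $B^\pm(q)$, and use $W=q+(W-q)_+-(q-W)_+$:
\begin{equation}\label{eq:gap}
B^\pm(q)-\Et[W]=\Et\Bigl[\Bigl(\frac{R}{b^\mp}-1\Bigr)(W-q)_++\Bigl(1-\frac{R}{b^\pm}\Bigr)(q-W)_+\Bigr].
\end{equation}
Both coefficients are nonnegative for the upper signs and nonpositive for the lower signs. This proves (a). If $b^-=b^+=1$, both vanish, and (b) follows because $\M$ contains the unconfounded model.

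\medskip\noindent
\textbf{Step 2: A coin that closes the gap.}
Let $b^-<1<b^+$, fix a sign, and write $\alpha=\alpha^\pm$. Choose a set $A\ni z$ with $p:=\mathbb P(Z\in A)\le1/b^+$: take $\{z\}$ for discrete $Z$ and a short interval around $z$ for continuous $Z$.

Let $U\in\{b^-,b^+\}$ have mean one. Draw $Z$ from
\begin{equation}\label{eq:tilt}
\tilde\pi^g(z'\mid U)=\pi^g(z')\cdot
\begin{cases}
U, & z'\in A,\\
(1-pU)/(1-p), & z'\notin A,
\end{cases}
\end{equation}
and draw $T$ independently from its observed law. Eq.~\eqref{eq:tilt} has total mass one and is nonnegative because $pU\le1$. It averages to $\pi^g$ because $\Et[U]=1$, and it has $R=U$. Given $(T,Z)=(t',z')$ with $z'\in A$, the event $U=b^\pm$ has probability $b^\pm\,\Pt(U=b^\pm)=\alpha$, by Eq.~\eqref{eq:alpha}.

For $z'\in A$, give $Y(t',z')$ the conditional CDF
\begin{equation}\label{eq:split}
\frac{\min\{F_{t',z'},\alpha\}}{\alpha}\quad\text{if }U=b^\pm,
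\qquad
\frac{(F_{t',z'}-\alpha)_+}{1-\alpha}\quad\text{if }U=b^\mp.
\end{equation}
For $z'\notin A$, use $F_{t',z'}$ for both values of $U$. Generate all potential outcomes by inverting these CDFs at one uniform variable independent of $(U,T,Z)$. Then condition (ii) holds. So does condition (i), since mixing the CDFs in Eq.~\eqref{eq:split} with weights $\alpha$ and $1-\alpha$ returns $F_{t',z'}$. The model therefore lies in $\M$.

At $(t,z)$, the first CDF in Eq.~\eqref{eq:split} equals one at $Q^\pm$, and the second vanishes below $Q^\pm$. Thus, almost surely, $W\le Q^\pm$ when $R=b^\pm$ and $W\ge Q^\pm$ when $R=b^\mp$. In either case both terms in Eq.~\eqref{eq:gap} are zero at $q=Q^\pm$. Hence $\Et[W]=B^\pm(Q^\pm)$, which together with (a) proves (b).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cap}}

\capcor*

\begin{proof}
For discrete $Z$, we have $\tilde\pi^g(z\mid U)\le1$ and hence $R\le1/\pi^g(z)$. Lowering $b^+$ to $1/\pi^g(z)$ therefore leaves $\M$ unchanged, and Theorem~\ref{thm:main}(b) applies. For the second claim, Eq.~\eqref{eq:bayes} with $f=1$ gives $\Et[R]=1$. If $b^-=1$ or $b^+=1$, this forces $R=1$ almost surely. By Eq.~\eqref{eq:bayes}, $W$ then has CDF $F_{t,z}$.
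\end{proof}

\subsection{Proof of Corollary~\ref{cor:sets}}

\setscor*

\begin{proof}
If $b^-=b^+=1$, use the unconfounded model. Otherwise, the law of $(U,T,Z)$ in Step~2 is the same for both signs and both arms. Choose $\lambda_0,\lambda_1\in[0,1]$. In arm $t$, and for each value of $U$, mix the upper-sign and lower-sign CDFs of Eq.~\eqref{eq:split} with weights $\lambda_t$ and $1-\lambda_t$. Condition (ii) holds as before, and condition (i) holds by linearity. The CAPO in arm $t$ is $\lambda_t\mu^+(t,z,\x)+(1-\lambda_t)\mu^-(t,z,\x)$. Together with Theorem~\ref{thm:main}(a), this proves the conditional claims.

For the averages, draw $\X$ from its observed law and carry out the construction at every $\x$. For continuous $Z$, take $A=[z-1/m,z+1/m]$ with the least positive integer $m$ for which $p\le1/b^+$. All ingredients are then measurable in $\x$. By Eq.~\eqref{eq:bayes}, every admissible model satisfies
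\[
\Et[|Y(t,z)|\mid\X]\le\E[|Y|\mid t,z,\X]/b^-(z,\X).
\]
We may therefore integrate both the bounds and the attained values over $\X$.
\end{proof}

\end{document}
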